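# Optimal Sampling for Regression with Matérn-Correlated Data on Smooth Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

*For exponentially correlated noise on an interval, the variance of a fitted mean approaches its dense-sampling limit at the rate $n^{-2}$. We determine the best rate available to any placement of $n$ measurements in a smooth bounded region of dimension $d\ge2$. For a fixed exponential or other Matérn correlation, with smooth covariates and error bars, the least excess variance is $(C+o(1))\,n^{-1/(d-1)}$. The constant $C$ is given by a boundary integral, up to a factor depending only on the dimension and the Matérn index. It is positive, for example, in every model with an intercept and equal error bars. When $C>0$, optimal designs concentrate at the boundary with a density that we identify, and an equally spaced grid attains only the rate $n^{-1/d}$.*

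## 1 Introduction

When sensors are added to a device of fixed size, neighboring readings become strongly correlated, and the variance of the fitted parameters levels off. Jones, Finn and Hengartner [1], motivated by plasma equilibrium reconstruction, quantified this for a mean observed on an interval with correlation $e^{-|x-y|/\delta}$. By their Theorem 2, $n$ equally spaced measurements come within $O(n^{-2})$ of the limiting variance. They concluded that little is gained once the spacing falls below $\delta$. Here we ask how much of this fast convergence survives in a region of the plane or of space, if the sensors may be placed anywhere.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be the closure of a bounded domain with $C^\infty$ boundary. We call $\partial\Omega$ the *wall*. The model is

$$Y(x)=X(x)^t\beta+\sigma(x)Z(x),\qquad x\in\Omega,\quad \beta\in\mathbb R^m. \tag{1}$$

The covariates $X$ and the deviation $\sigma>0$ are known and $C^\infty$ on $\Omega$, and the components of $\tau=X/\sigma$ are linearly independent. The field $Z$ has mean zero, unit variance and a Matérn correlation $K(x-y)$, that is,

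$$\widehat K(\xi)=\omega\,(\delta^{-2}+|\xi|^2)^{-s},\qquad s>d/2,$$

with $\omega$ fixed by $K(0)=1$. The exponential model of [1] is $s=(d+1)/2$. Note that always $s>1$.

A *design* is a finite set $A\subset\Omega$. Let $\mathsf V(A)$ be the covariance matrix of the best linear unbiased estimator of $\beta$ from the measurements on $A$. Put $P=(\delta^{-2}-\Delta)^s$, and give $H^s(\mathbb R^d)$ the inner product $\langle f,g\rangle=\int f\,Pg$. Since $\langle f,K(\cdot-x)\rangle=\omega f(x)$,

$$u^t\mathsf V(A)^{-1}u=\omega^{-1}\min\{\|f\|^2: f=u^t\tau\text{ on }A\}. \tag{2}$$

The same formula with $A=\Omega$ defines the dense-sampling limit $\mathsf V_\infty$. We write $\tau^*$ for the extension of $\tau$ from $\Omega$ whose components have least norm. As in [1], the criterion is total variance, so the loss of a design is

$$L(A)=\operatorname{trace}\mathsf V(A)-\operatorname{trace}\mathsf V_\infty ,$$

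with $L(A)=\infty$ if $\beta$ is not estimable.

We prove that $n^{1/(d-1)}\inf_{\#A\le n}L(A)$ converges, and we express the limit as an integral over the wall. It is positive outside an exceptional class of functions $\tau$. Outside that class, therefore, no design beats $1/n$ in the plane or $1/\sqrt n$ in space, however large the smoothness index $s$.

Exact asymptotics for optimal designs on an interval go back to Sacks and Ylvisaker [2]; see also [3]. In several dimensions, regression functions of the form $\tau=K*\varphi$, with a density $\varphi$ on $\Omega$, reduce the problem to quadrature, where the rate $n^{-2s/d}$ is available [4, 5]. We shall see that this assumption excludes even the constant function.

The closest work concerns boundary effects for surface splines. Johnson [6, 7] showed that a boundary limits the approximation order for quasi-uniform centers, and our statement about grids is a Matérn analogue of his results. Hangelbroek [8] recovered the interior order by adding centers near the boundary. To our knowledge, the lower bound over all designs, the exact limit, and the limiting distribution of the sensors are new. The division into cells follows the pattern of Zador's theorem on quantization [9]. The main external input is Grubb's boundary regularity theorem [10].

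Section 2 treats the ball, where the lower bound is elementary and persists as $\delta\to\infty$. Section 3 contains the general theorem, and Section 4 describes where the sensors must go. Section 5 discusses the exceptional class and an application to metric geometry. Section 6 summarizes.

## 2 A simple example: the ball

Let $\Omega$ be the unit ball in $\mathbb R^3$, with exponential correlation and $t=1/\delta\le1$. We estimate a common mean, using the linear profile of [1]: $\tau=1+\alpha x_1$ with $0\le\alpha<1$. Here $\omega=8\pi t$ and $\|f\|^2=\int((t^2-\Delta)f)^2$.

The minimizer in (2) is $\tau^*$ minus its projection on the functions vanishing on $A$. Hence

$$\mathsf V_\infty^{-1}-\mathsf V(A)^{-1}=\omega^{-1}\sup_{f|_A=0}\frac{\langle\tau^*,f\rangle^2}{\|f\|^2}. \tag{3}$$

Outside the ball, $\tau^*$ is the decaying solution of $(t^2-\Delta)^2\tau^*=0$ that matches $\tau$ and its normal derivative. With $R=|x|$,

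$$\tau^*=e^{t(1-R)}\left\{t+1-\frac tR+\frac{\alpha x_1}{(t+2)R}\left[t^2+3t+3-(t+1)\Big(\frac tR+\frac1{R^2}\Big)\right]\right\}.$$

Integration gives

$$\mathsf V_\infty^{-1}=(t+1)^2+\frac{t^3}6+\alpha^2\left[\frac{(t^2+3t+3)^2}{3t(t+2)}+\frac{t^3}{30}\right]. \tag{4}$$

The case $\alpha=0$ is due to Barceló and Carbery [11]. For $\alpha>0$ the variance vanishes like $1/\delta$, as it does in [1].

PROPOSITION 1. *There is an absolute constant $c>0$ such that, for all $\delta\ge1$, all $0\le\alpha<1$ and every design of $n$ points in the ball,*

$$\frac{\mathsf V(A)}{\mathsf V_\infty}-1\ \ge\ \frac{c}{\sqrt n}\,\frac{(t+\alpha)^2}{t+\alpha^2}\ \ge\ \frac{c\,\alpha}{\sqrt n}.$$

**Proof.** On each side of the sphere, the function $v=(t^2-\Delta)\tau^*$ and its gradient are $O(t+\alpha)$. Across the sphere, $v$ jumps by

$$J(x)=t(t+2)+\alpha x_1\frac{t^3+6t^2+12t+6}{t+2}. \tag{5}$$

On the cap $x_1\ge1/2$ we have $J\ge t+\alpha$.

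Fix a smooth $g$ supported in the open unit ball with $-\int_{y_3>0}\Delta g=1$. For $x$ on the cap, let $O$ be a rotation taking the third basis vector to $x$, and put $f_x(x+rOy)=r^2g(y)$. Since $\int\Delta g=0$,

$$\langle\tau^*,f_x\rangle=r^3\big(J(x)+O(r(t+\alpha))\big),\qquad \|f_x\|^2\le Cr^3 .$$

Take $r=c_0n^{-1/2}$ with $c_0$ small. There are $2n$ disjoint balls of radius $r$ centered on the cap, and $n$ of them contain no sensor. The sum of the corresponding $f_x$ shows that (3) is at least $c\,nr^3(t+\alpha)^2/t$. Finally, (4) gives $\mathsf V(A)^{-1}\le\mathsf V_\infty^{-1}\le C(t+\alpha^2)/t$. □

On an interval with the same profile and $\alpha>0$, the two endpoints alone give $\mathsf V(A)/\mathsf V_\infty\to1$ as $\delta\to\infty$, because both inverse variances are asymptotic to $\alpha^2\delta/2$. In the ball, no fixed number of sensors does this. The obstruction is the jump (5), which has a counterpart on every smooth domain.

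## 3 Regression in the limit of many measurements

### 3.1 The wall coefficient

Set $h=\mathsf V_\infty\tau^*$ and $w=Ph$. By minimality, $h$ is orthogonal to every function vanishing on $\Omega$, so the distribution $w$ is supported in $\Omega$. Inner products of vector-valued functions are summed over components. Define

$$e(A)=\sup_{f|_A=0}\frac{\langle h,f\rangle^2}{\|f\|^2}=\sup_{f|_A=0}\big(2\langle h,f\rangle-\|f\|^2\big).$$

With $\mathsf D=\mathsf V_\infty^{-1}-\mathsf V(A)^{-1}\succeq0$, the argument for (3) gives $e(A)=\omega\operatorname{trace}(\mathsf V_\infty\mathsf D\mathsf V_\infty)$. The identity $\mathsf V(A)-\mathsf V_\infty=\mathsf V_\infty\mathsf D\mathsf V_\infty+\mathsf V_\infty\mathsf D\mathsf V(A)\mathsf D\mathsf V_\infty$ then yields

$$L(A)\ge e(A)/\omega,\qquad L(A)=e(A)/\omega+O(e(A)^2)\quad\text{as }e(A)\to0. \tag{6}$$

Let $\rho$ be the signed distance to the wall, positive outside $\Omega$. We use the following case of [10, Theorem 4.4]. It applies because $P$ is elliptic of order $2s$, with type and factorization index $s$.

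*If $U$ is a bounded smooth open set, $v\in H^s(\mathbb R^d)$ is supported in $\overline U$, and $(Pv)|_U\in C^\infty(\overline U)$, then $v/\operatorname{dist}(\cdot,\partial U)^s$ is smooth near $\partial U$, up to the boundary.*

Outside $\Omega$ we have $Ph=0$, so $h$ is smooth there. Let $h_1\in C_c^\infty$ extend $h|_\Omega$, and let $\chi\in C_c^\infty$ equal one near $\Omega$. Take $v=\chi(h-h_1)$, and let $U$ be a large ball minus $\Omega$. The hypothesis holds because $h-v$ is smooth and $P$ is pseudolocal. We obtain

$$h=h_0+a\,\rho_+^{\,s}, \tag{7}$$

where $h_0\in H^s\cap C^\infty$, and $a\in C_c^\infty(\mathbb R^d;\mathbb R^m)$ is supported near the wall. The restriction of $a$ to the wall is uniquely determined. We call it the *wall coefficient* and put $b=|a|^2$.

A heuristic suggests the answer. Sensors at spacing $\ell$ cannot resolve the singular term in (7) below the scale $\ell$. They should therefore lose about $b\ell$ per unit area of wall, while using about $\ell^{1-d}$ sensors per unit area. Optimizing $\ell$ from place to place leads to the following statement, which the rest of this section proves.

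THEOREM 1. *Let $d\ge2$ and $s>d/2$. There is a constant $\gamma=\gamma(d,s)\in(0,\infty)$ such that, for every $\Omega$, $\tau$ and fixed $\delta$ as in Section 1,*

$$\lim_{n\to\infty}n^{1/(d-1)}\inf_{\#A\le n}L(A)=\frac\gamma\omega\left(\int_{\partial\Omega}|a|^{2(d-1)/d}\,dS\right)^{d/(d-1)}. \tag{8}$$

*The limit is positive whenever some combination $u^t\tau$, $u\ne0$, has zero derivative throughout $\Omega$ in some fixed direction.*

The last condition holds for every model with an intercept and constant $\sigma$. It also holds for a common mean whenever $\sigma$ depends on only one coordinate.

**Proof that this condition implies $a\not\equiv0$.** Suppose $a=0$ on the wall. Then the singular term in (7) is a smooth multiple of $\rho_+^{s+1}$, so $h\in H^{s+1}_{\rm loc}$. The compactly supported distribution $w$ therefore lies in $H^{1-s}$, and $h=P^{-1}w\in H^{s+1}$.

Let $f\in H^s$ be the derivative of $u^t\tau^*$ in the given direction. It vanishes on $\Omega$, so it is an $H^s$-limit of functions in $C_c^\infty(\mathbb R^d\setminus\Omega)$ [12, Theorem 3.29]. It is also orthogonal to these functions, because $Pf$ is supported in $\Omega$. Thus $f=0$. A square-integrable function that is constant along a direction vanishes, so $u^t\tau=0$. This contradicts linear independence. □

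### 3.2 Three lemmas

Write $[f]^2=\int f(-\Delta)^sf\le\|f\|^2$, and let $k=\lfloor s\rfloor$. If $s=k$, then $[f]^2=\int|\nabla^kf|^2$. Otherwise

$$[f]^2=c_{d,s}\iint\frac{|\nabla^kf(x)-\nabla^kf(y)|^2}{|x-y|^{d+2(s-k)}}\,dx\,dy. \tag{9}$$

Restricting the integrations to a ball $B$ defines $[f]_B$. For balls with bounded overlap, $\sum_B[f]_B^2\le C[f]^2$. A function $F$ *varies at scale* $\ell$ if $|\partial^\alpha F|\le C_0\ell^{-|\alpha|}$ for $|\alpha|\le k+1$. Constants below may depend on $C_0$.

The first lemma allows us to cut and glue test functions.

LEMMA 1. *Let $F$ be a smooth, compactly supported, matrix-valued function that varies at scale $\ell$ and satisfies $|F|\le1$, both in operator norm. Let $U$ be the $\ell$-neighborhood of its support. For every $\varepsilon>0$ and vector-valued $f\in H^s$,*

$$[Ff]\le(1+\varepsilon)[f]+C_\varepsilon\,\ell^{-s}\|f\|_{L^2(U)},$$

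*with $C_\varepsilon$ independent of the size of the matrix.*

**Proof.** Rescale to $\ell=1$, and put $S=\operatorname{supp}F$ and $G=\nabla^kf$. By the Leibniz rule, $\nabla^k(Ff)-FG$ involves only derivatives of $f$ of order less than $k$ on $S$. Estimate this difference in $L^2$ if $s=k$, and in $H^1$ otherwise. In the second case also use

$$|F(x)G(x)-F(y)G(y)|\le|G(x)-G(y)|+C\min(1,|x-y|)\big(|G1_S|(x)+|G1_S|(y)\big).$$

In both cases we obtain $[Ff]\le[f]+C\sum_{j<s}\|\nabla^jf\|_{L^2(S)}$. Cover $S$ by unit balls centered in $S$ with bounded overlap, and sum the interpolation inequality

$$\sum_{j<s}\|\nabla^jf\|^2_{L^2(B)}\le\varepsilon'[f]_B^2+C_{\varepsilon'}\|f\|^2_{L^2(B)}$$

over these balls. □

Next we magnify the wall. Write $y=(y',y_d)$, and let $\nu$ be the outward normal. A *chart of scale $\ell$*, on a fixed open cube centered at $0$, is a smooth embedding

$$\Phi(y)=\phi(y')+\ell y_d\,\nu(\phi(y')),\qquad \phi(y')\in\partial\Omega .$$

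Its center is $x=\Phi(0)$. We consider only families of charts in which $\ell\to0$ and, for suitable orthogonal matrices $O$, the maps $\Psi=\ell^{-1}O^t(\Phi-x)$ tend to the identity uniformly with all derivatives. Parametrizing the wall over its tangent planes gives such charts at every center.

For $g$ supported in the cube, define $g^\Phi$ by $g^\Phi\circ\Phi=\ell^sg$, extended by zero. Put

$$p(y)=(y_d)_+^s,\qquad w_0=(-\Delta)^sp .$$

Away from the diagonal, the operator $(\epsilon^2-\Delta)^s$, $\epsilon\ge0$, has kernel zero if $s$ is an integer. Otherwise its kernel is

$$\frac1{\Gamma(-s)}\int_0^\infty u^{-s-1}e^{-\epsilon^2u}(4\pi u)^{-d/2}e^{-|y|^2/4u}\,du=O(|y|^{-d-2s}), \tag{10}$$

uniformly in $\epsilon$. Since $p\in H^s_{\rm loc}$ and $|p|\le|y|^s$, the distribution $w_0$ is well defined in $H^{-s}_{\rm loc}$.

LEMMA 2. *Uniformly over such a family of charts, and over $g\in H^s(\mathbb R^d;\mathbb R^m)$ supported in a fixed compact subset of the cube,*

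$$[g^\Phi]^2=\ell^d(1+o(1))[g]^2,\qquad \langle h,g^\Phi\rangle=\ell^d\big(a(x)\cdot w_0(g)+o(1)[g]\big).$$

*Moreover, $|w|\le C|\rho|^{-s}$ in the interior of $\Omega$.*

**Proof.** On functions with a fixed compact support, $[\cdot]$ is equivalent to the $H^s$ norm. The chain rule and a change of variables in the formula for $[\cdot]$ give $[g\circ\Psi^{-1}]=(1+o(1))[g]$. The first claim follows by scaling.

The term $h_0$ contributes $O(\ell^{d+s})[g]$ to $\langle h,g^\Phi\rangle$. The singular term contributes $\ell^d$ times the pairing of $(\ell^2\delta^{-2}-\Delta)^sp_\ell$ with $g\circ\Psi^{-1}$, where

$$p_\ell(y)=\ell^{-s}(a\rho_+^s)(x+\ell Oy).$$

Composition with diffeomorphisms tending smoothly to the identity is strongly continuous on $H^{\pm s}_{\rm loc}$. Hence $p_\ell-a(x)p\to0$ in $H^s_{\rm loc}$, and $w_0(g\circ\Psi^{-1})=w_0(g)+o(1)[g]$. Also $|p_\ell|\le C|y|^s$.

Split $p_\ell$ by a fixed cutoff equal to one near the cube. Use convergence of the Fourier multipliers for the near part, and (10) with dominated convergence for the far part. This gives $(\ell^2\delta^{-2}-\Delta)^sp_\ell-a(x)w_0\to0$ in $H^{-s}$ on the cube, which proves the second claim.

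Finally, for $x$ in the interior of $\Omega$, (7) and (10) give

$$|w(x)|\le C+C\int_{|y-x|\ge|\rho(x)|}|y-x|^{-d-s}\,dy\le C|\rho(x)|^{-s}.\qquad\square$$

In particular, if $f$ is supported in a ball of small radius $\ell$ centered on the wall, then

$$|\langle h,f\rangle|\le C\ell^{d/2}[f]. \tag{11}$$

We also need an estimate in a thin shell. Let $D_z$ be the forward difference of order $k+1$ with step $z$. Plancherel's theorem gives $\int\|D_zf\|_{L^2}^2|z|^{-d-2s}dz=C[f]^2$.

Suppose $\ell$ is small, $|\rho(x)|<3\ell$ and $|z+6\ell\nabla\rho(x)|<\ell$. Then the points $x+z,\dots,x+(k+1)z$ lie in $\{-C\ell<\rho<-\ell\}$. Express $f(x)$ through $D_zf(x)$ and the values at these points. Squaring, averaging in $z$ and integrating in $x$ gives

$$\ell^{-2s}\|f\|^2_{L^2(|\rho|<3\ell)}\le C\int_{5\ell\le|z|\le7\ell}\frac{\|D_zf\|_{L^2}^2}{|z|^{d+2s}}\,dz+C\ell^{-2s}\|f\|^2_{L^2(-C\ell<\rho<-\ell)}. \tag{12}$$

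Consequently, for $f$ supported in $\{|\rho|\le\ell\}$ and $\ell\to0$,

$$\|f\|_{L^2}\le C\ell^s[f],\qquad \|f\|=(1+o(1))[f]. \tag{13}$$

The third lemma provides an inexpensive background design. Since $2s>d\ge2$, we can fix $\theta$ with $1/d<\theta<1-1/(2s)$. Put $c_*=s(1-\theta)-\frac12>0$. For small $r$ and $j\ge0$, define layers and spacings

$$\Omega_j=\{x\in\Omega:2^j\le1+|\rho(x)|/r<2^{j+1}\},\qquad r_j=2^{j\theta}r .$$

An *$r$-mesh* is a design that comes within $r_j$ of every point of $\Omega_j$, for all $j$. Since $|\Omega_j|\le C2^jr$, there is an $r$-mesh with at most $C\sum_j2^jr\,r_j^{-d}\le Cr^{1-d}$ points.

LEMMA 3. *Let $f\in H^s$ vanish on an $r$-mesh. The following hold for $r$ small enough in terms of $H$ or $\varepsilon$, uniformly in $f$.*

*(a) Let $H\ge4$ and $S\subset\partial\Omega$, and let $S'$ be the set of wall points within $9r$ of $S$. Let $\varphi$ be smooth and vary at scale $r$. Suppose $\varphi(x)=0$ whenever $|\rho(x)|\le Hr$ and the wall point nearest to $x$ is not in $S$. Then*

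$$|\langle h,\varphi f\rangle|\le Cr^{1/2}\big(|S'|^{1/2}+H^{-c_*}\big)[f].$$

*In particular, $e(A)\le Cr$ for every $r$-mesh $A$.*

*(b) For each $\varepsilon>0$ there is $H_\varepsilon$ such that some smooth multiple $\tilde f=\psi f$, supported in $\{|\rho|\le H_\varepsilon r\}$, satisfies*

$$[\tilde f]\le(1+\varepsilon)[f],\qquad|\langle h,f-\tilde f\rangle|\le\varepsilon r^{1/2}[f].$$

**Proof.** We start from an inequality of Duchon's type [13]. Let $B$ be the unit ball. There are $\eta_0,C>0$ such that $\|g\|_{H^s(B)}\le C[g]_B$ whenever the zeros of $g$ in $B$ come within $\eta_0$ of every point of some sub-ball of radius $1/8$. Otherwise, by Rellich's theorem, a sequence of normalized counterexamples would converge in $H^s(B)$, hence uniformly, to a nonzero polynomial vanishing on a ball.

Now let $B$ have radius $\Lambda r_j$ and center in $\Omega_j$. It meets only layers of spacing at most $(2+\Lambda)^\theta r_j$. For small $r$, the set $\frac12B\cap\Omega$ contains a ball of radius $\Lambda r_j/8$. So if $\Lambda\ge5$ is fixed and large, the rescaled inequality applies to $f$ on $B$.

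Center such balls on a maximal $r_j$-separated subset of each layer. They have bounded overlap, because for large $j$ they lie at depths between $2^{j-1}r$ and $2^{j+2}r$. Therefore

$$\sum_jr_j^{-2s}\|f\|^2_{L^2(\Omega_j)}\le C[f]^2. \tag{14}$$

(a) Take a maximal $r$-separated set $\{x_i\}$ on the wall. Choose $\zeta_i\ge0$ supported in $B(x_i,4r)$ and varying at scale $r$, with $\sum\zeta_i\le1$ and equality on $\{|\rho|\le r\}$. By (11) and the inequality just proved,

$$|\langle h,\zeta_i\varphi f\rangle|\le Cr^{d/2}[f]_{B(x_i,\Lambda r)}.$$

At most $C|S'|r^{1-d}$ of these terms are nonzero, so their sum is at most $Cr^{1/2}|S'|^{1/2}[f]$.

The function $(1-\sum\zeta_i)\varphi f$ vanishes near the wall, and its part outside $\Omega$ is orthogonal to $h$. By the bound on $w$ and (14), its part inside $\Omega$ contributes at most

$$C\Big(\sum_{j\ge1}(2^jr)^{-2s}r_j^{2s}\,|\Omega_j\cap\{\varphi\ne0\}|\Big)^{1/2}[f].$$

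The $j$th summand is at most $Cr2^{-2c_*j}$, with an additional factor $|S'|$ when $2^{j+1}\le H$. This proves the estimate. Taking $\varphi=1$ and $S=\partial\Omega$ gives $e(A)\le Cr$.

(b) By (14), the last term of (12) is at most $C(r/\ell)^{2s(1-\theta)}[f]^2$ for $\ell\ge r$. Sum (12) over the values $\ell=2^ir$ in $[Hr,H^2r]$. The total is at most $C[f]^2$, so one of these values satisfies

$$\ell^{-2s}\|f\|^2_{L^2(|\rho|<3\ell)}\le C[f]^2/\log H .$$

Let $0\le\psi\le1$ vary at scale $\ell$, equal one for $|\rho|\le\ell$, and vanish for $|\rho|\ge2\ell$. Apply Lemma 1 to $\psi$, and part (a) to $1-\psi$ with $S=\emptyset$. Both conclusions hold if $H$ is large in terms of $\varepsilon$. Take $H_\varepsilon=2H^2$. □

### 3.3 The cell problem

For large $T$, define a cell and its core by

$$C_T=(-T^3,T^3)^d,\qquad Q_T=\{|y'|_\infty\le T^3-2T^2,\ |y_d|\le T\}.$$

The *face* $C_T\cap\{y_d=0\}$ has area $N_T=(2T^3)^{d-1}$. For finite $B\subset C_T\cap\{y_d\le0\}$ put

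$$E_T(B)=\sup\{2w_0(g)-[g]^2:\ g\in H^s(\mathbb R^d;\mathbb R),\ \operatorname{supp}g\subset Q_T,\ g|_B=0\}.$$

Every admissible $g$ satisfies $w_0(g)^2\le E_T(B)[g]^2$. The maximizer exists and has $w_0(g)=[g]^2=E_T(B)\le E_T(\emptyset)<\infty$. Define

$$\kappa_T=\inf_B\frac{E_T(B)+\#B}{N_T},\qquad\kappa=\liminf_{T\to\infty}\kappa_T .$$

These numbers depend only on $d$, $s$ and $T$.

We check that $\kappa>0$. First, $w_0\ne0$, since otherwise elliptic regularity would make $p$ smooth. Next, $w_0$ is invariant under translations in $y'$ and homogeneous of degree $-s$. If it annihilated all test functions vanishing on $\{y_d=0\}$, it would be a multiple of surface measure on that hyperplane. That measure has degree $-1\ne-s$. After rescaling, we may therefore fix

$$g_0\in C_c^\infty(B(0,\tfrac14)),\qquad g_0|_{y_d=0}=0,\qquad w_0(g_0)=1. \tag{15}$$

For large $T$, at least $N_T/2-\#B$ translates of $g_0$ by vectors in $\mathbb Z^{d-1}\times\{0\}$ are admissible. A sum $g$ of $N$ such translates has $w_0(g)=N$ and $[g]^2\le C\|g\|^2_{H^{k+1}}\le CN$. Thus $E_T(B)\ge c(N_T/2-\#B)$, and $\kappa>0$.

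It is convenient to charge for sensors instead of fixing their number. For a continuous price $q>0$ on $\Omega$, let

$$G_r(A,q)=\frac{e(A)}r+r^{d-1}\sum_{x\in A}q(x).$$

PROPOSITION 2. *The constant $\kappa$ is finite, and*

$$\lim_{r\to0}\inf_AG_r(A,q)=\kappa\int_{\partial\Omega}b^{(d-1)/d}q^{1/d}\,dS .$$

**Proof.** Fix $\eta>0$ and put $\lambda=(q/(b+\eta))^{1/d}$ on the wall, so that

$$q\lambda^{1-d}=(b+\eta)\lambda. \tag{16}$$

For fixed $T$ and $r\to0$, there are charts $\Phi_j$ on $C_T$ with disjoint images, centers $x_j$ and scales $\ell_j=(1+o(1))\lambda(x_j)r$, whose faces cover all but $o(1)$ of the area of the wall.

To construct them, cover all but a small area of the wall by finitely many disjoint patches. Choose each patch to be a graph of small slope over a cube in a tangent plane, with $\lambda$ nearly constant on it. Subdivide each cube into cubes of side $2T^3\lambda r$, using one value of $\lambda$ per patch. Lift these to the wall and extend along normals. Finally, let the patches shrink sufficiently slowly as $r\to0$.

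For continuous $F$ we then have $N_T\sum_j\ell_j^{d-1}F(x_j)\to\int F\,dS$. Below, constants may depend on $\eta$ but not on $T$, and $o(1)$ refers to $r\to0$ with all other parameters fixed.

*Lower bound.* Let $A$ be any design. Put $B_j=\Phi_j^{-1}(A)$ and $E_j=E_T(B_j)$, and let $g_j$ be the corresponding maximizer. The function $f=\sum f_j$, with $f_j=a(x_j)g_j^{\Phi_j}$, vanishes on $A$. By Lemma 2, both $\langle h,f\rangle$ and $\sum[f_j]^2$ equal

$$\sum_j\ell_j^db(x_j)E_j+o(r),$$

uniformly in $A$.

Choose $0\le\chi\le1$ supported in $C_T$, equal to one on $Q_T$, and varying at scale $T^2$. Apply Lemma 1 to the row $(\chi\circ\Phi_j^{-1})_j$ and the column $(f_j)_j$. Each $f_j$ is supported in $\{|\rho|\le CTr\}$, so by (13) the $L^2$ term is at most $C_\varepsilon T^{-s}(\sum[f_j]^2)^{1/2}$. Hence, given $\varepsilon>0$, we have $\|f\|^2\le(1+\varepsilon)\sum[f_j]^2$ for $T$ large and then $r$ small.

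Using $e(A)\ge2\langle h,f\rangle-\|f\|^2$ and (16), we get

$$\begin{aligned}G_r(A,q)&\ge(1-2\varepsilon)\sum_j\ell_j^{d-1}(b\lambda)(x_j)\,(E_j+\#B_j)-o(1)\\&\ge(1-2\varepsilon)\,\kappa_T\int b\lambda\,dS-o(1).\end{aligned}$$

Let $r\to0$, $T\to\infty$, $\varepsilon\to0$ and $\eta\to0$, in this order. This proves the lower bound.

It also proves that $\kappa<\infty$. Indeed, $r$-meshes keep $G_r$ bounded, and Section 3.1 supplies models with $b\not\equiv0$.

*Upper bound.* Fix $M\ge1$ and $\varepsilon>0$. Choose $T$, as large as required below, and $B$ with $E_T(B)+\#B\le(\kappa+\varepsilon)N_T$. Let $A$ be the union of the sets $\Phi_j(B)$ and an $Mr$-mesh with at most $C(Mr)^{1-d}$ points.

Let $f$ vanish on $A$. Lemma 3(b) gives $\tilde f$, vanishing on $A$ and supported in $\{|\rho|\le H_\varepsilon Mr\}$, with

$$[\tilde f]\le(1+\varepsilon)[f],\qquad|\langle h,f-\tilde f\rangle|\le\varepsilon(Mr)^{1/2}[f].$$

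Now choose $0\le\chi\le1$ varying at scale $T^2$. Take it equal to one on $\{|y'|_\infty\le T^3-3T^2,\ |y_d|\le T^2\}$ and supported in $\{|y'|_\infty\le T^3-2T^2,\ |y_d|\le2T^2\}$. Put

$$\chi_j=\chi\circ\Phi_j^{-1},\qquad f_j=\chi_j\tilde f,\qquad\varphi=1-\sum_j\chi_j .$$

If $T$ is large in terms of $\eta$, $M$ and $\varepsilon$, the following three statements hold for small $r$.

1. We have $f_j=g_j^{\Phi_j}$, where $g_j$ is supported in $Q_T$ and vanishes on $B$. So by Lemma 2, $\langle h,f_j\rangle^2\le\ell_j^d\big(b(x_j)E_T(B)+o(1)\big)[f_j]^2$.

2. Lemma 1, applied to the column $(\chi_j)_j$, and (13) give $\sum[f_j]^2\le(1+\varepsilon)^2[\tilde f]^2$.

3. Lemma 3(a) applies to $\varphi$ and $\tilde f$, with mesh size $Mr$, depth $H=cT^2/M$ and $|S'|\le C/T+o(1)$. The area bound holds because $S'$ misses the images of $\{|y'|_\infty\le T^3-4T^2,\ y_d=0\}$. Hence $|\langle h,\varphi\tilde f\rangle|\le\varepsilon r^{1/2}[f]$.

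Write $f=\sum f_j+\varphi\tilde f+(f-\tilde f)$. The Cauchy–Schwarz inequality and $[f]\le\|f\|$ bound $e(A)$, and we obtain

$$\limsup_{r\to0}G_r(A,q)\le\Big((1+\varepsilon)^2\sqrt{I_1}+\varepsilon(1+\sqrt M)\Big)^2+I_2+CM^{1-d},$$

where

$$I_1=\frac{E_T(B)}{N_T}\int b\lambda\,dS,\qquad I_2=\frac{\#B}{N_T}\int q\lambda^{1-d}\,dS .$$

By (16), $I_1+I_2\le(\kappa+\varepsilon)\int(b+\eta)^{(d-1)/d}q^{1/d}dS$. Let $\varepsilon\to0$, then $M\to\infty$, then $\eta\to0$. □

**Proof of (8).** Put $W=\int b^{(d-1)/d}dS$. Let $A_r$ be designs with $G_r(A_r,1)\to\kappa W$ along a sequence $r\to0$. For continuous $\varphi$ and small $z$ of either sign, Proposition 2 with $q=1+z\varphi$ gives

$$\kappa W+\liminf\ z\,r^{d-1}\sum_{x\in A_r}\varphi(x)\ \ge\ \kappa\int b^{(d-1)/d}(1+z\varphi)^{1/d}\,dS .$$

Letting $z\to0$ from both sides shows that

$$r^{d-1}\sum_{x\in A_r}\varphi(x)\longrightarrow\frac\kappa d\int\varphi\,b^{(d-1)/d}\,dS. \tag{17}$$

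In particular, $r^{d-1}\#A_r\to\kappa W/d$ and $e(A_r)/r\to(d-1)\kappa W/d$.

Suppose $W>0$, and define $r$ by $r^{d-1}n=\kappa W/d$. By Proposition 2, every design with at most $n$ points has

$$e(A)\ge r\Big(\frac{(d-1)\kappa W}d-o(1)\Big)=\big(\gamma W^{d/(d-1)}-o(1)\big)\,n^{-1/(d-1)},$$

where

$$\gamma=(d-1)(\kappa/d)^{d/(d-1)}.$$

Conversely, define $r$ by $r^{d-1}n=(1+\varepsilon)\kappa W/d$. Near-minimizers $A_r$ then have at most $n$ points for large $n$. They attain the lower bound up to a factor $(1+\varepsilon)^{1/(d-1)}+o(1)$.

If $W=0$, take $r=n^{-1/(d-1)}$. Then $\#A_r=o(n)$ and $e(A_r)=o(r)$. In both cases (6) gives (8). □

## 4 Implications for the placement of sensors

On an interval, equal spacing already gives the rate $n^{-2}$ [1]. In higher dimensions it does not even give the best exponent, because too few sensors lie just inside the wall.

THEOREM 2. *In the setting of Theorem 1, suppose that the wall coefficient is not identically zero.*

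*(i) If designs $A_n$ with $n$ points attain the limit (8), their empirical distributions converge weakly to the probability measure on the wall proportional to $|a|^{2(d-1)/d}\,dS$.*

*(ii) There are $c,r_0>0$ such that, for $0<r\le r_0$, every design with at most $cr^{1-d}$ points in the open layer $\{-r<\rho<0\}$ has $L(A)\ge cr$.*

*(iii) The grid $A=\Omega\cap\ell\mathbb Z^d$, with $n=\#A$, has $L(A)\asymp n^{-1/d}$ as $\ell\to0$.*

**Remark.** Part (ii) allows any number of sensors deep inside the region, and any number on the wall itself. Thus, although optimal designs converge to the wall, designs confined to it stay a fixed distance from $\mathsf V_\infty$. By (iii), a grid needs on the order of $n^{d/(d-1)}$ sensors to match $n$ well-placed ones.

**Proof.** (i) With $r^{d-1}n=\kappa W/d$, (6) gives $G_r(A_n,1)\to\kappa W$. Now apply (17).

(ii) On some open part of the wall, $|a|$ is bounded below. For small $r$, this part carries $2c_1r^{1-d}$ charts $\Phi_i$ of scale $r$ on $(-\frac12,\frac12)^d$ with disjoint images. If $c\le c_1$, then $N\ge c_1r^{1-d}$ of the images contain no sensor with $\rho<0$.

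Sum $a(x_i)g_0^{\Phi_i}$ over these charts, with $g_0$ from (15). The sum $f$ vanishes on $A$, including any sensors on the wall. Lemma 2 gives $\langle h,f\rangle\ge c_2Nr^d$. Since the supports are disjoint,

$$\|f\|^2\le Cr^{-2s}\big(\|f\|_{L^2}^2+r^{2k+2}\|\nabla^{k+1}f\|_{L^2}^2\big)\le CNr^d .$$

Hence $e(A)\ge c_3Nr^d\ge c_1c_3r$, and (6) applies.

(iii) We have $n\asymp\ell^{-d}$. The grid is a $C\ell$-mesh, so Lemma 3(a) and (6) give $L(A)\le C\ell$. At most $C\ell^{1-d}$ grid points lie within $\ell$ of the wall. Part (ii) therefore applies with $r$ a small fixed multiple of $\ell$. □

## 5 Extensions and related questions

### 5.1 The exceptional profiles

Take $m=1$. The coefficient of $\rho_+^s$ in $\tau^*$ depends linearly on $\tau$. So for fixed $\Omega$, $s$ and $\delta$, the functions $\tau$ for which (8) vanishes form, together with zero, a linear subspace of $C^\infty(\Omega)$. By Theorem 1, this subspace contains no nonzero function of $x_2,\dots,x_d$ alone. It therefore has infinite codimension.

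The subspace is not trivial. If $\tau=K*\varphi$ with $\varphi$ smooth and supported in the interior of $\Omega$, then $\tau^*=K*\varphi$ is smooth and $a=0$. More generally, if a smooth $\tau$ equals $K*\varphi$ with $\varphi\in L^2(\Omega)$, then $\tau^*\in H^{2s}\subset H^{s+1}$. This again forces $a=0$, since $\rho_+^s\notin H^{s+1}_{\rm loc}$. The smooth regression functions that reduce to quadrature against such a density are thus all exceptional, and the constant function is never among them.

### 5.2 Magnitude

For $\tau=1$ and $K(x)=e^{-|x|}$, the number $\mathsf V(A)^{-1}$ is the *magnitude* $\operatorname{Mag}(A)$ of Leinster [14]. Formula (2) is then due to Meckes [15], and $\mathsf V_\infty^{-1}=\operatorname{Mag}(\Omega)$ is the supremum of the magnitudes of the finite subsets of $\Omega$. Theorem 1 gives the speed at which this supremum is approached. For every smooth compact domain with $d\ge2$,

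$$\operatorname{Mag}(\Omega)-\sup_{A\subset\Omega,\ \#A\le n}\operatorname{Mag}(A)\sim C(\Omega)\,n^{-1/(d-1)},\qquad0<C(\Omega)<\infty .$$

For the ball of radius $R$ in $\mathbb R^3$, rescaling (5) shows that the coefficient of $\rho_+^2$ in $\tau^*$ is $-(R+2)/(2R)$. Hence

$$C(\Omega)=\tfrac{\sqrt\pi}4\,\gamma(3,2)\,R(R+2)^2 .$$

## 6 Summary and discussion

The rapid convergence found in [1] depends on the fact that the boundary of an interval consists of two points, each of which can hold a sensor. On a smooth domain of dimension $d\ge2$ with Matérn noise, the optimal weights are singular along the wall, except for a class of profiles of infinite codimension. Resolving this singularity with $n$ sensors leaves an excess variance of exact order $n^{-1/(d-1)}$ at best. The best designs concentrate at the wall with density proportional to $|a|^{2(d-1)/d}$, and equal spacing gives only $n^{-1/d}$.

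Three questions are left open. The constant $\gamma(d,s)$ is characterized by the cell problem of Section 3.3, but we have not evaluated it. The general theorems keep $\delta$ fixed, and we have proved a lower bound uniform as $\delta\to\infty$ only for the example of Section 2. Finally, the expansion (7) uses the smoothness of the wall, so domains with edges or corners are not covered.

## References

[1] C. S. Jones, J. M. Finn and N. Hengartner, Regression with strongly correlated data, arXiv:math/0702843 (2007).

[2] J. Sacks and D. Ylvisaker, Designs for regression problems with correlated errors, *Ann. Math. Statist.* 37 (1966).

[3] H. Dette, A. Pepelyshev and A. Zhigljavsky, Optimal designs in regression with correlated errors, *Ann. Statist.* 44 (2016).

[4] M. L. Stein, Locally lattice sampling designs for isotropic random fields, *Ann. Statist.* 23 (1995).

[5] K. Ritter, *Average-Case Analysis of Numerical Problems*, Lecture Notes in Math. 1733, Springer, 2000.

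[6] M. J. Johnson, A bound on the approximation order of surface splines, *Constr. Approx.* 14 (1998).

[7] M. J. Johnson, The $L_2$-approximation order of surface spline interpolation, *Math. Comp.* 70 (2001).

[8] T. Hangelbroek, On a polyharmonic Dirichlet problem and boundary effects in surface spline approximation, *SIAM J. Math. Anal.* 50 (2018).

[9] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730, Springer, 2000.

[10] G. Grubb, Fractional Laplacians on domains, a development of Hörmander's theory of $\mu$-transmission pseudodifferential operators, *Adv. Math.* 268 (2015).

[11] J. A. Barceló and A. Carbery, On the magnitudes of compact sets in Euclidean spaces, *Amer. J. Math.* 140 (2018).

[12] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.

[13] J. Duchon, Sur l'erreur d'interpolation des fonctions de plusieurs variables par les $D^m$-splines, *RAIRO Anal. Numér.* 12 (1978).

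[14] T. Leinster, The magnitude of metric spaces, *Doc. Math.* 18 (2013).

[15] M. W. Meckes, Magnitude, diversity, capacities, and dimensions of metric spaces, *Potential Anal.* 42 (2015).
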